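# Physical Self-Consistent Tomography of Accurate Quantum Operations Is NP-Hard beyond First Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sugiyama, Imori, and Tanaka proposed a self-consistent tomographic estimator that is always physical and whose predictions converge at the statistical rate. We determine how far a polynomial-time method can approach this guarantee when every operation is within $\varepsilon$ of its target. First, we consider $n$ qubits with crosstalk-free noise on a coupling graph of degree at most five. A linearized fit gives a physical estimate with prediction error $O(N^{-1/2}+\varepsilon^2)$ from $N$ repetitions of each experiment. We prove that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time physical estimator guarantees error $c\varepsilon^2$ from polynomially many repetitions, where $c>0$ is an absolute constant. This holds for every fixed $\varepsilon\in(0,1]$, even with perfect state preparation and measurement and only Pauli errors on the gates. It also holds on square grids when the largest error over the experiments is used. Second, we prove the same barrier, up to a power of the dimension, for unrestricted noise on a standard multi-qubit gate set. Finally, we show that in the crosstalk-free model the barrier disappears if estimates may be unphysical, or if every true operation has eigenvalues at least a large constant times $\varepsilon^2$.

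## I. Introduction

Self-consistent quantum tomography estimates state preparations, gates, and measurements together [2–4]. The data determine these operations only up to a gauge transformation, and gauge transformations do not preserve complete positivity. A model can therefore predict every experiment correctly and still be unphysical.

Sugiyama, Imori, and Tanaka [1] argued that accuracy validation needs physical estimates. Their regularized self-consistent (RSC) estimator minimizes a penalized loss over the physical region, and its predictions converge at the statistical rate. The minimization is nonconvex, and they asked for faster and more stable algorithms. For large devices, they suggested restricting the method to one- and two-qubit subsystems.

An efficient algorithm may seem within reach. Accurate operations provide a good starting point, namely the target. Without physicality, linear inversion solves the problem [3]. With physicality, linearization around the target gives a semidefinite program [2], with a bias of second order in the error size $\varepsilon$. One might expect to remove this bias by iterating.

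We prove that, in the worst case and unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time physical estimator removes it. For crosstalk-free devices of bounded degree, our lower bound matches the bias of the linearized fit up to an absolute constant. The hard devices carry on each qubit the target simulated in Ref. [1], together with controlled-$Z$ gates. Each two-qubit subsystem is easy to fit physically. The hard step is to choose one gauge per qubit that suits all its neighbors. Table I summarizes the situation.

| | RSC estimator [1] | Linear inversion [3] | Linearized fit [2] |
|---|---|---|---|
| Physical | Yes | Not guaranteed | Yes |
| Polynomial time | No, unless NP = RP | Yes | Yes |
| Error term that does not decay with $N$ | None | None | $O(\varepsilon^2)$ |

*Table I. Three estimators for accurate crosstalk-free devices. Theorem 2 shows that the order $\varepsilon^2$ is the price of having the first two properties together.*

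The closest hardness results that we know are due to Stark [7], for fitting a quantum model of given dimension to a partially known probability table, and Shitov [8], for positive semidefinite factorization. Neither assumes an informationally complete experiment on a device close to a known target. Blume-Kohout et al. [3] remarked that gauge-equivalent physical sets might not be connected to each other. For Pauli noise, the gauge freedom is understood and efficient learning up to gauge is available [9, 10], as is a convex gauge optimization for error mitigation [11]. Linearized methods have recently been made scalable [5] and given a gauge-invariant formulation [6]. To our knowledge, no computational lower bound was known for the physical estimation of accurate gate sets.

We borrow three ideas. Linear inversion comes from Ref. [3]. The first-order gauge invariance of certain error rates is studied in Refs. [6, 9]. Turning a learner with a restricted output class into a decision algorithm goes back to Pitt and Valiant [12].

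Section II fixes the setting. Section III states the results and sketches the proofs. Section IV discusses their scope, and Sec. V concludes. Complete proofs are in Appendices A–D.

## II. Setting and Notation

A *set* $\boldsymbol s$ consists of states, POVMs, and gates. States are Hermitian with trace one, effects are Hermitian and sum to the identity, and gates preserve trace and Hermiticity. The physical region $\mathcal S$ consists of the sets whose states, effects, and Choi matrices are positive semidefinite. A gauge transformation is an invertible map $A$ that preserves trace and Hermiticity. It acts by

$$
A\cdot\boldsymbol s:\qquad |\rho\rangle\!\rangle\mapsto A|\rho\rangle\!\rangle,\quad \langle\!\langle\Pi_x|\mapsto\langle\!\langle\Pi_x|A^{-1},\quad \mathcal G\mapsto A\mathcal GA^{-1},
$$

and changes no outcome probability.

For $0<\varepsilon\le1$, let $\mathcal S_\varepsilon$ consist of the physical sets in which every operation is within $\varepsilon$ of its target in diamond norm. Here states and measurements are regarded as channels.

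The one-qubit target consists of $|0\rangle\langle0|$, the $Z$ measurement, the identity $\mathcal G_0$, and the $\pi/2$ rotations $\mathcal G_1,\mathcal G_2$ about the $X$ and $Y$ axes. The preparation fiducials are the sequences $\emptyset,\mathcal G_1,\mathcal G_2,\mathcal G_1\mathcal G_1$. The measurement fiducials are $\emptyset,\mathcal G_1,\mathcal G_2$. We consider two models.

**Local model.** There are $n$ qubits on the vertices of a graph. Each has its own noisy version of the one-qubit target, acting on that qubit only. Each edge carries a two-qubit channel whose target is the controlled-$Z$ gate. Gauge transformations are products of one-qubit maps.

The schedule $\mathbf{Id}$ has 48 sequences per qubit: a preparation fiducial, then one of the three gates or none, then a measurement fiducial. It has 144 sequences per edge, in which the edge gate stands between fiducials on its two qubits. The *size* of the model is $n$.

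**Full model.** This is the setting of Ref. [1], with $d=2^n$ and arbitrary operations on $\mathbb C^d$. The target consists of $|0\cdots0\rangle$, the computational measurement, the gates $\mathcal G_1,\mathcal G_2,X,Z$ on each qubit, and a CNOT from qubit 1 to qubit 2. It may contain up to $d$ further unitary gates with efficiently computable entries. The schedule places each gate, or no gate, between all products of one-qubit fiducials. Near the target it is self-consistently informationally complete in the sense of Ref. [1]. The *size* of the model is $d$.

Let $\boldsymbol p(\boldsymbol s)$ be the table of outcome distributions, and $\boldsymbol f_N$ the table of frequencies from $N$ repetitions of each sequence. For a table $\boldsymbol q$, put

$$
\|\boldsymbol q\|^2=\frac1{2|\mathbf{Id}|}\sum_{\boldsymbol i\in\mathbf{Id}}\|\boldsymbol q^{\boldsymbol i}\|_2^2,\qquad \|\boldsymbol q\|_\infty=\max_{\boldsymbol i\in\mathbf{Id}}\|\boldsymbol q^{\boldsymbol i}\|_2 .
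$$

The first expression is the loss of Ref. [1]. The prediction error is $\mathrm{err}(\boldsymbol s)=\|\boldsymbol p(\boldsymbol s)-\boldsymbol p(\boldsymbol s^{\rm true})\|$, and $\mathrm{err}_\infty$ is defined likewise.

An estimator receives the model, $\varepsilon$, and the data. It is *physical* if its output always lies in $\mathcal S$. It is *efficient* if it is a randomized classical algorithm whose running time is polynomial in the size, $N$, and $1/\varepsilon$.

We call $(\varepsilon,N)$ *admissible* if both are efficiently computable functions of the size, and $N$ and $1/\varepsilon$ are polynomially bounded. Constants are admissible. The assumption $\mathrm{NP}\ne\mathrm{RP}$ says that NP-complete problems have no randomized polynomial-time algorithms.

## III. Theoretical Results

### A. What linearization achieves

Let $\boldsymbol p^{\rm lin}$ be the first-order Taylor polynomial of $\boldsymbol p$ at the target. Following Merkel et al. [2], let $\boldsymbol s^{\rm lin}$ minimize $\|\boldsymbol p^{\rm lin}(\boldsymbol s)-\boldsymbol f_N\|$ over $\mathcal S_\varepsilon$, to within $\varepsilon^2$. Let $\ell$ be the largest number of operations in a sequence. Then $\ell\le11$ in the local model and $\ell\le3n+3$ in the full model. The following elementary bound is our benchmark.

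**Theorem 1.** *In both models, $\boldsymbol s^{\rm lin}$ is an efficient physical estimator. For every $\boldsymbol s^{\rm true}\in\mathcal S_\varepsilon$,*

$$
\mathbb E\,\mathrm{err}(\boldsymbol s^{\rm lin})\le\sqrt{2/N}+\ell^2\varepsilon^2 .
$$

The proof is in Appendix B.

### B. Matching lower bound for crosstalk-free devices

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Assume $\mathrm{NP}\ne\mathrm{RP}$, and let $(\varepsilon,N)$ be admissible. In the local model, no efficient physical estimator $\hat{\boldsymbol s}$ has either of these guarantees:*

1. *$\mathbb E\,\mathrm{err}(\hat{\boldsymbol s})\le c\varepsilon^2$ for all graphs of degree at most five and all $\boldsymbol s^{\rm true}\in\mathcal S_\varepsilon$.*
2. *$\mathbb E\,\mathrm{err}_\infty(\hat{\boldsymbol s})\le c\varepsilon^2$ for all square grids and all $\boldsymbol s^{\rm true}\in\mathcal S_\varepsilon$.*

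*This remains true under the promise that the true states, measurements, $\mathcal G_0$, and $\mathcal G_1$ are perfect and that the other gates have only Pauli errors.*

Thus, for admissible $N\ge\varepsilon^{-4}$, the best error that efficient physical estimators can guarantee on graphs of degree at most five is $\Theta(\varepsilon^2)$. The estimate in Theorem 2 may be any physical set of the model. It need not have Pauli noise or lie near the target.

The proof is in Appendix C and has three parts.

- We write down a possibly unphysical reference set, from which data can be simulated. On each qubit, physicality leaves essentially one gauge parameter $\xi_j$, which stretches the $X$ axis of the Bloch ball.
- On an edge $\{i,j\}$, the probability of a $ZZ$ error does not depend on the gauge at first order. We arrange that at second order it is proportional to $(\xi_i-a)^2+(\xi_j-b)^2-3/4$, for integers $a,b$ of our choice. Complete positivity therefore excludes a disk.
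- Excluded disks encode 3-SAT. Rounding the parameters of any accurate physical fit gives an assignment that satisfies all, or nearly all, clauses.

### C. Lower bound for the full model

**Theorem 3.** *There is an absolute constant $\kappa$ with the following property. Assume $\mathrm{NP}\ne\mathrm{RP}$, and let $(\varepsilon,N)$ be admissible. In the full model, no efficient physical estimator satisfies $\mathbb E\,\mathrm{err}(\hat{\boldsymbol s})\le\varepsilon^2d^{-\kappa}$ for all $n$ and all $\boldsymbol s^{\rm true}\in\mathcal S_\varepsilon$.*

Here the estimator may take time polynomial in $d=2^n$, which suffices for physical least-squares fits in standard process tomography. The obstruction is therefore separate from the usual exponential cost of tomography. Taking $N$ and $1/\varepsilon$ to be large powers of $d$ excludes every guarantee of the form $\mathrm{poly}(d)(N^{-a}+\varepsilon^{2+b})$ with $a,b>0$. So the exponent 2 in Theorem 1 is optimal in this model as well.

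The proof, in Appendix D, encodes Max-Cut in the bit-flip errors of one CNOT gate.

We now apply both theorems to the RSC estimator. It minimizes

$$
\|\boldsymbol p(\boldsymbol s)-\boldsymbol f_N\|^2+r_N\mathrm R(\boldsymbol s,\boldsymbol s^{\rm target}) \tag{1}
$$

over $\mathcal S$. Here $\mathrm R$ is a weighted sum of squared distances between operations, bounded on $\mathcal S$ by a polynomial in the size. As in Ref. [1], we take $r_N$ to be a constant times $1/N$.

**Corollary 1.** *Assume $\mathrm{NP}\ne\mathrm{RP}$ and fix $\varepsilon\in(0,1]$. In neither model can an efficient algorithm always find a physical set within $1/N$ of the minimum of Eq. (1), even for data generated by sets in $\mathcal S_\varepsilon$.*

**Proof** (Corollary 1): Comparing its output with $\boldsymbol s^{\rm true}$ in Eq. (1) gives

$$
\mathrm{err}(\hat{\boldsymbol s})\le2\|\boldsymbol f_N-\boldsymbol p(\boldsymbol s^{\rm true})\|+\sqrt{r_N\mathrm R(\boldsymbol s^{\rm true},\boldsymbol s^{\rm target})+1/N}.
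$$

The expectation is at most $\mathrm{poly}(\text{size})/\sqrt N$. A large polynomial $N$ contradicts Theorem 2 or 3. $\square$

### D. Conditions that remove the barrier

We say that a set has *margin* $\mu$ if all eigenvalues of its states, effects, and Choi matrices are at least $\mu$.

**Theorem 4.** *There is an absolute constant $C_0$ such that the following holds in the local model. Let $\varepsilon\le1/C_0$, $\boldsymbol s^{\rm true}\in\mathcal S_\varepsilon$, and $\nu=\|\boldsymbol f_N-\boldsymbol p(\boldsymbol s^{\rm true})\|_\infty$.*

1. *Linear inversion, which is efficient but possibly unphysical, has $\mathrm{err}_\infty\le C_0\nu$ whenever $\nu\le1/C_0$.*
2. *An efficient physical estimator has $\mathrm{err}_\infty\le C_0\nu$ whenever $\nu\le\varepsilon^2$ and $\boldsymbol s^{\rm true}$ has margin $C_0\varepsilon^2$.*

By Hoeffding's inequality, $\nu=O(\sqrt{\log(2n)/N})$ with high probability. The first statement is the familiar stability of linear inversion. For the second, a convex program chooses the gauge, and linear inversion is then performed in that gauge. The proof is in Appendix B.

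## IV. Discussion

### A. Subsystems and long sequences

Restricting tomography to small subsystems keeps each fit cheap. Separate fits, however, may assign different gauges to a shared qubit. Bounding the error of a circuit by the errors of its components, as in the validation step of Ref. [1], uses a single physical set. Theorem 2 shows that assembling such a set is hard beyond accuracy $\varepsilon^2$, even on a square grid.

Long sequences on small subsystems do not help. Our reductions know a set that is gauge-equivalent to the true one. They can therefore simulate any adaptively chosen sequence of polynomial length, on $O(\log n)$ qubits in the local model or on all qubits in the full model. They can also supply its probabilities to polynomially many digits.

### B. Scope of the lower bounds

The bounds concern the worst case as the system grows. They say nothing against numerical fits for one or two qubits, and they do not conflict with the convergence theorem of Ref. [1]. We have not optimized $c$ or $\kappa$.

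The hard sets lie on the boundary of $\mathcal S$. In the local model, Theorem 4 shows that hard sets must lie within $O(\varepsilon^2)$ of it. Our local construction also uses Pauli channels that are completely positive but have a negative generator rate of order $\varepsilon^2$. We make no claim about the smaller class of noise generated by Pauli Lindbladians with nonnegative rates.

## V. Conclusion

Physicality, convergence at the statistical rate, and polynomial running time are pairwise compatible for accurate crosstalk-free devices. Unless $\mathrm{NP}=\mathrm{RP}$, they cannot all be guaranteed together. On graphs of degree at most five, the unavoidable worst-case error of an efficient physical estimator is of order $\varepsilon^2$, and a single linearization attains it. The same exponent is optimal in the full model, up to powers of the dimension.

## Appendix A: Linear Inversion

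Throughout the appendices, $O(\cdot)$ hides absolute constants in the local model and fixed powers of $d$ in the full model. "Small" means below the reciprocal of a large enough such factor. With this convention the choice of matrix norm is immaterial.

A *register* is one qubit in the local model and the whole system in the full model. For each register we define two square matrices.

- The columns of $P(\boldsymbol s)$ are the fiducial states, starting with $\rho$.
- $W(\boldsymbol s)$ has one row for each Pauli string. The row is a signed sum of the effects of one fiducial measurement, chosen to equal that string at the target. The first row has all signs positive, so it is the trace functional.

At the target, $P^{\pm1}$ and $W^{\pm1}$ are $O(1)$, because they are tensor powers of fixed invertible matrices.

The entries of $H=WP$, $H_{\mathcal G}=W\mathcal GP$, and $h_x=\langle\!\langle\Pi_x|P$ are signed sums of entries of $\boldsymbol p(\boldsymbol s)$. We can form the same sums from any table $\boldsymbol q$ whose vectors sum to one. Given an invertible $P'$ with trace-one Hermitian columns, define the set $\Phi(P',\boldsymbol q)$ by

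$$
|\rho\rangle\!\rangle=P'e_1,\qquad\langle\!\langle\Pi_x|=h_xP'^{-1},\qquad\mathcal G=P'H^{-1}H_{\mathcal G}P'^{-1}.
$$

For an edge gate, $P$, $W$, $P'$, and $H$ are the tensor products over its endpoints. The normalization conditions hold because $\sum_xh_x$ and the first rows of $H$ and $H_{\mathcal G}$ consist of ones. When $H$ is invertible, substitution gives

$$
\Phi(P',\boldsymbol p(\boldsymbol s))=A\cdot\boldsymbol s,\qquad A=P'P(\boldsymbol s)^{-1}. \tag{A1}
$$

If $P'^{\pm1}=O(1)$, then $\Phi(P',\cdot)$ is $O(1)$-Lipschitz on a small neighborhood of $\boldsymbol p(\boldsymbol s^{\rm target})$.

**Lemma 1.** *Let $\boldsymbol s^0$ be a possibly unphysical set at a small distance from the target. Let $\tilde{\boldsymbol s}\in\mathcal S$ satisfy $\|\boldsymbol p(\tilde{\boldsymbol s})-\boldsymbol p(\boldsymbol s^0)\|_\infty\le\delta$, with $\delta$ small. Then $A=P(\tilde{\boldsymbol s})P(\boldsymbol s^0)^{-1}$ satisfies $A^{\pm1}=O(1)$ on each register, and each operation of $A\cdot\boldsymbol s^0$ is within $O(\delta)$ of its counterpart in $\tilde{\boldsymbol s}$.*

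*In the local model, the conclusion for a qubit needs the hypothesis only on its own sequences. The conclusion for an edge needs it only on the sequences of the edge and its endpoints.*

**Proof** (Lemma 1): The matrix $H(\tilde{\boldsymbol s})$ is close to its target value, so its inverse is $O(1)$. Physicality gives $P(\tilde{\boldsymbol s}),W(\tilde{\boldsymbol s})=O(1)$. Hence $P(\tilde{\boldsymbol s})^{-1}=H(\tilde{\boldsymbol s})^{-1}W(\tilde{\boldsymbol s})=O(1)$. By Eq. (A1), the Lipschitz map $\Phi(P(\tilde{\boldsymbol s}),\cdot)$ sends $\boldsymbol p(\tilde{\boldsymbol s})$ to $\tilde{\boldsymbol s}$ and $\boldsymbol p(\boldsymbol s^0)$ to $A\cdot\boldsymbol s^0$. Each formula uses only the stated sequences. $\square$

## Appendix B: Proofs of Theorems 1 and 4

**Proof** (Theorem 1): The objective is convex. The region $\mathcal S_\varepsilon$ has a semidefinite description [13] and contains a ball of radius $\varepsilon/O(1)$ around a slightly depolarized target. The ellipsoid method [14] therefore finds $\boldsymbol s^{\rm lin}$ efficiently.

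Write a sequence as a product $\mathcal E_\ell\cdots\mathcal E_1$ of channels with targets $\mathcal U_k$. By telescoping, it differs from its linearization by

$$
\sum_k\mathcal U_\ell\cdots\mathcal U_{k+1}(\mathcal E_k-\mathcal U_k)(\mathcal E_{k-1}\cdots\mathcal E_1-\mathcal U_{k-1}\cdots\mathcal U_1).
$$

On $\mathcal S_\varepsilon$, the $k$th term has diamond norm at most $(k-1)\varepsilon^2$. So $\boldsymbol p-\boldsymbol p^{\rm lin}$ is at most $\beta=\ell(\ell-1)\varepsilon^2/2$ in both table norms. Since $\boldsymbol s^{\rm true}$ is feasible, the triangle inequality gives

$$
\mathrm{err}(\boldsymbol s^{\rm lin})\le2\|\boldsymbol f_N-\boldsymbol p(\boldsymbol s^{\rm true})\|+2\beta+\varepsilon^2. \tag{B1}
$$

Finally, $2\beta+\varepsilon^2\le\ell^2\varepsilon^2$ and $\mathbb E\|\boldsymbol f_N-\boldsymbol p(\boldsymbol s^{\rm true})\|^2\le1/(2N)$. $\square$

**Proof** (Theorem 4): Suppose $P'^{\pm1}=O(1)$. By Eq. (A1) and the Lipschitz bound, each operation of $\Phi(P',\boldsymbol f_N)$ is within $O(\nu)$ of its counterpart in a gauge transform of $\boldsymbol s^{\rm true}$. Hence $\mathrm{err}_\infty=O(\nu)$. Taking $P'=P(\boldsymbol s^{\rm target})$ proves the first statement.

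For the second, minimize $\|\boldsymbol p^{\rm lin}(\boldsymbol s)-\boldsymbol f_N\|_\infty$ to within $\varepsilon^2$ over the sets in $\mathcal S_{2\varepsilon}$ with margin $C_0\varepsilon^2/2$. This convex region contains a ball of radius $\varepsilon^2/O(1)$ around $\boldsymbol s^{\rm true}$, so the minimization is efficient. Call the result $\boldsymbol s^1$. The argument for Eq. (B1) gives $\|\boldsymbol p(\boldsymbol s^1)-\boldsymbol f_N\|_\infty=O(\varepsilon^2)$, with a constant independent of $C_0$.

Put $\hat{\boldsymbol s}=\Phi(P(\boldsymbol s^1),\boldsymbol f_N)$. It is within $O(\varepsilon^2)$ of $\Phi(P(\boldsymbol s^1),\boldsymbol p(\boldsymbol s^1))=\boldsymbol s^1$, so it is physical when $C_0$ is large. Its error is $O(\nu)$ by the first paragraph. On inputs where the procedure fails or $\hat{\boldsymbol s}$ is unphysical, output the target. $\square$

## Appendix C: Proof of Theorem 2

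### 1. A constraint problem

An *instance* is a graph without isolated vertices, with a number $k_j\in\{0,1,2\}$ on each vertex and a forbidden pair $(a,b)\in\{0,1,2,3\}^2$ on each oriented edge $(i,j)$. An integer assignment $\xi$ *satisfies* this edge if

$$
0\le\xi_i\le k_i,\qquad0\le\xi_j\le k_j,\qquad(\xi_i,\xi_j)\ne(a,b).
$$

Take a formula with three distinct variables per clause. On its variable–clause incidence graph, give variables $k=1$ and clauses $k=2$. If the value $f\in\{0,1\}$ of a variable falsifies literal number $l\in\{0,1,2\}$ of a clause, forbid $(f,l)$ on their edge. A satisfying truth assignment extends to an assignment that satisfies all edges. Conversely, a clause whose three edges are satisfied is true.

We use two published results.

**(F1)** There is $\gamma_0>0$ such that, for formulas in which every variable occurs in exactly five clauses, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma_0$ of the clauses [15].

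**(F2)** Satisfiability is NP-hard when the incidence graph is planar and every variable occurs in at most four clauses [16]. A planar graph of degree at most four can be embedded efficiently in a square grid of polynomial size, with its edges becoming internally disjoint paths [17].

In the embedding of (F2), give the interior vertices of the paths $k=1$. Along a path from a variable to a clause, forbid $(f,1-f)$ on every edge except the last, and forbid $(f,l)$ on the last. The value $f$ then propagates toward the clause, and copying the variable's value along the path satisfies all edges before the last. Give unused vertices $k=0$ and unused edges the pair $(3,3)$. All edges of this grid instance can be satisfied exactly when the formula is satisfiable.

### 2. The reference set

For a Pauli label $Q$, let $\mathrm{Ad}_Q$ denote conjugation by $Q$. For a real function $\lambda$ on the labels that vanishes at the identity, put

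$$
\Lambda(\lambda)=\exp\sum_Q\lambda(Q)(\mathrm{Ad}_Q-\mathrm{id})=\sum_Q\pi_\lambda(Q)\,\mathrm{Ad}_Q .
$$

Then $\Lambda(\lambda)\Lambda(\lambda')=\Lambda(\lambda+\lambda')$. With $*$ denoting convolution on the group of labels,

$$
\pi_\lambda=e^{-\sum_Q\lambda(Q)}\Big(1_{\{I\}}+\lambda+\tfrac12\lambda*\lambda+\cdots\Big). \tag{C1}
$$

The map $\Lambda(\lambda)$ is a Pauli channel exactly when $\pi_\lambda\ge0$. On one qubit we list the rates in the order $X,Y,Z$.

Fix a small $t>0$ and define the one-qubit gauge transformation

$$
D(\xi)=\Lambda(t\xi,-t\xi,-t\xi).
$$

It multiplies $X$ by $e^{4t\xi}$ and fixes $I,Y,Z$. So it leaves the ideal state, measurement, $\mathcal G_0$, and $\mathcal G_1$ unchanged.

For $\xi\in\mathbb R^n$ we define a set $\boldsymbol s^\xi$. Those four operations are ideal on each qubit $j$, and

$$
\mathcal G_2=\Lambda\big(t(4+2\xi_j),\,4t,\,t(4-2\xi_j)\big)\,\mathcal G_2^{\rm target}.
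$$

On an edge $(i,j)$ with forbidden pair $(a,b)$, define $w$ by the following table, with $w=0$ on the other labels.

| $Q$ | $w(Q)$ | $Q$ | $w(Q)$ |
|---|---|---|---|
| $XI$ | $\xi_i$ | $IX$ | $\xi_j$ |
| $XZ$ | $k_i-\xi_i$ | $ZX$ | $k_j-\xi_j$ |
| $YI$ | $4a+k_i-\xi_i$ | $IY$ | $4b+k_j-\xi_j$ |
| $YZ$ | $2k_i+\xi_i$ | $ZY$ | $2k_j+\xi_j$ |

Put $F=(k_i^2+4ak_i-2a^2)+(k_j^2+4bk_j-2b^2)$. The edge gate is $\mathcal G^\xi=\Lambda(\lambda)\mathcal C$, where $\mathcal C$ is the ideal controlled-$Z$ channel and

$$
\lambda(ZZ)=-t^2\big(F+\tfrac32\big),\qquad\lambda(Q)=t\,w(Q)+t^2\quad(Q\ne II,ZZ).
$$

Conjugation by $\mathcal G_2^{\rm target}$ exchanges the labels $X$ and $Z$. Conjugation by $\mathcal C$ exchanges $XI\leftrightarrow XZ$ and $YI\leftrightarrow YZ$, fixes $ZI$, and acts symmetrically on the second qubit. Adding rates therefore gives the exact identity

$$
\boldsymbol s^\xi=\Big(\bigotimes_jD(\xi_j)\Big)\cdot\boldsymbol s^0. \tag{C2}
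$$

The reference set is $\boldsymbol s^0$. It can be computed from the instance without solving it.

The pairs in the table with product $ZZ$ are $\{XI,YZ\}$, $\{XZ,YI\}$, and their mirror images. Moreover,

$$
\xi(2k+\xi)+(k-\xi)(4a+k-\xi)=2(\xi-a)^2+k^2+4ak-2a^2 .
$$

Hence, for $|\xi_i|,|\xi_j|\le5$, Eq. (C1) gives

$$
\pi_\lambda(ZZ)=t^2\Big[2(\xi_i-a)^2+2(\xi_j-b)^2-\tfrac32\Big]+O(t^3). \tag{C3}
$$

For $Q\ne II,ZZ$ it gives

$$
\pi_\lambda(Q)=e^{O(t)}\Big[t\,w(Q)+t^2+\tfrac12t^2(w*w)(Q)+O(t^3)\Big]. \tag{C4}
$$

### 3. From assignments to physical sets

**Lemma 2.** *If $t$ is small and an integer assignment $\xi$ satisfies every edge, then $\boldsymbol s^\xi$ is physical and each of its operations is within $O(t)$ of the target. It has the form promised in Theorem 2.*

**Proof** (Lemma 2): The rates of $\mathcal G_2$ are nonnegative, since $0\le\xi_j\le2$. On each edge $w\ge0$, so Eq. (C4) is positive. The bracket in Eq. (C3) is at least $1/2$, since $(\xi_i,\xi_j)$ is an integer pair other than $(a,b)$. Finally, $\pi_\lambda(II)=1-O(t)$, and all rates are $O(t)$. $\square$

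### 4. From physical fits to assignments

**Lemma 3.** *There is an absolute constant $\eta>0$ such that the following holds for small $t$ and $\delta=\eta^2t^2$. Let $\tilde{\boldsymbol s}\in\mathcal S$. Call an edge good if $\|\boldsymbol p^{\boldsymbol i}(\tilde{\boldsymbol s})-\boldsymbol p^{\boldsymbol i}(\boldsymbol s^0)\|_2\le\delta$ for every sequence of that edge and of its endpoints. Then some integer assignment satisfies all good edges.*

**Proof** (Lemma 3): All implied constants below are independent of $\eta\le1$ and $t$.

*Step 1: the gauge on one qubit.* Let $j$ be an endpoint of a good edge, and let $A_j$ be given by Lemma 1. It does not depend on the edge. On Bloch vectors it acts as $r\mapsto Mr+m$. For the coordinate vectors $e_\alpha$, put $u_\alpha=Me_\alpha$ and $g_\alpha=(M^{-1})^Te_\alpha$. Then $g_\alpha\cdot u_\beta$ is 1 if $\alpha=\beta$ and 0 otherwise.

Let $\alpha\in\{y,z\}$. In $\boldsymbol s^0$, the states $\mathcal G_1^k\rho$ with $0\le k\le3$ have Bloch vectors $\pm e_y,\pm e_z$. Their images are within $O(\delta)$ of physical states. So $|m\pm u_\alpha|\le1+O(\delta)$, and

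$$
|m|^2+|u_\alpha|^2\le1+O(\delta).
$$

In $\boldsymbol s^0$, measuring directly or after $\mathcal G_1$ gives the expectation $\pm e_\alpha\cdot r$. After the gauge transformation this becomes $\pm g_\alpha\cdot(r-m)$. Its modulus is at most $1+O(\delta)$ on the unit ball, so $|g_\alpha|\le1+O(\delta)$. Together with $g_\alpha\cdot u_\alpha=1$, these bounds give

$$
|u_\alpha|=1+O(\delta),\qquad|m|=O(\sqrt\delta),\qquad|g_\alpha-u_\alpha|=O(\sqrt\delta).
$$

In particular, $u_x,u_y,u_z$ have pairwise inner products $O(\sqrt\delta)$.

Define $\xi_j$ by $|u_x|=e^{4t\xi_j}$. The linear part of the transformed $\mathcal G_2$ sends $u_z$ to $e^{-16t}u_x$ and $u_x$ to $-e^{-16t}u_z$. Its norm is at most $1+O(\delta)$, since a channel maps the Bloch ball into itself. Thus $|4t\xi_j|\le16t+O(\delta)$, and $|\xi_j|\le5$.

Polar decomposition of $M\,\mathrm{diag}(e^{-4t\xi_j},1,1)$ now gives

$$
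A_j=\mathcal O_j(\mathrm{id}+E_j)D(\xi_j),\qquad E_j=O(\sqrt\delta)=O(\eta t),
$$

where $\mathcal O_j$ is an orthogonal map of the Bloch ball. Such a map is a unitary conjugation, composed with transposition if its determinant is $-1$.

*Step 2: removing the orthogonal factors.* On a good edge $(i,j)$, let $\tilde{\mathcal G}$ be the gate of $\tilde{\boldsymbol s}$, and put $\mathcal K=(\mathcal O_i\otimes\mathcal O_j)^{-1}\tilde{\mathcal G}(\mathcal O_i\otimes\mathcal O_j)$. Write $\mathrm{id}+E=(\mathrm{id}+E_i)\otimes(\mathrm{id}+E_j)$. By Lemma 1, Eq. (C2), and $\mathcal G^\xi=\mathcal C+O(t)$,

$$
\mathcal K=(\mathrm{id}+E)\mathcal G^\xi(\mathrm{id}+E)^{-1}+O(\delta)=\mathcal G^\xi+[E,\mathcal C]+O(\eta t^2). \tag{C5}
$$

Suppose that $\mathcal O_i$ and $\mathcal O_j$ had different determinants. Let $T$ be transposition of the qubit with determinant $-1$. Then $T\mathcal KT$ would be completely positive and within $O(t)$ of $T\mathcal CT$. The latter map multiplies $|xy\rangle\langle x'y'|$ by $(-1)^{x'y+xy'}$. This $4\times4$ sign matrix has unit diagonal and square $4I$, so it has the eigenvalue $-2$. Hence $T\mathcal CT$ is not completely positive, a contradiction for small $t$.

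The determinants therefore agree. Conjugation by the full transposition preserves complete positivity, so $\mathcal K$ is completely positive.

*Step 3: reading off the constraints.* Define

$$
\varphi_Q(\mathcal F)=\tfrac1{16}\operatorname{Tr}(\mathrm{Ad}_Q\,\mathcal F\,\mathcal C),
$$

using the trace of superoperators. A map with Kraus operators $K_l$ has trace $\sum_l|\operatorname{Tr}K_l|^2$, so $\varphi_Q(\mathcal K)\ge0$. Also $\varphi_Q(\mathcal G^\xi)=\pi_\lambda(Q)$.

Apply $\varphi_{XI}$ and $\varphi_{XZ}$ to Eq. (C5) and use Eq. (C4). This gives $-O(\eta+t)\le\xi_i\le k_i+O(\eta+t)$. The same argument applies to $j$.

Since $\mathrm{Ad}_{ZZ}$ commutes with $\mathcal C$ and $\mathcal C^2=\mathrm{id}$, cyclicity of the trace gives $\varphi_{ZZ}([E,\mathcal C])=0$ for every $E$. Equations (C3) and (C5) then yield

$$
2(\xi_i-a)^2+2(\xi_j-b)^2\ge\tfrac32-O(\eta+t).
$$

Choose $\eta$ and $t$ so small that these $O(\eta+t)$ terms are below $1/2$, and round each $\xi_j$ to a nearest integer. The rounded values lie in the allowed ranges. They cannot equal $(a,b)$, because the left side above would then be at most 1. Vertices on no good edge receive the value 0. $\square$

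### 5. From estimators to algorithms

**Proof** (Theorem 2): Take $t$ to be a small absolute multiple of $\varepsilon$, so that Lemma 3 applies and Lemma 2 gives sets in $\mathcal S_\varepsilon$. By Eq. (C2), if the formula is satisfiable, then $\boldsymbol p(\boldsymbol s^0)$ is exactly the probability table of a promised true set.

For statement 1, use (F1) with $m_c$ clauses. The incidence graph has degree at most five, $8m_c/5$ vertices, and $3m_c$ edges. So $|\mathbf{Id}|\le509m_c$. Fix $0<\theta\le1$ with $5090\,\theta^2<\gamma_0$, and suppose that a physical set satisfies

$$
\|\boldsymbol p(\tilde{\boldsymbol s})-\boldsymbol p(\boldsymbol s^0)\|\le\theta\delta. \tag{C6}
$$

At most $2\theta^2|\mathbf{Id}|$ sequences then have error above $\delta$. Each spoils at most five edges, so fewer than $\gamma_0m_c$ clauses have an edge that is not good. By Lemma 3, one truth assignment satisfies all other clauses. Thus Eq. (C6) is impossible on a negative instance of (F1).

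For statement 2, use the grid instance and the norm $\|\cdot\|_\infty$. Equation (C6) then makes every edge good, so it is impossible for an unsatisfiable formula.

Choose the absolute constant $c$ so that $c\varepsilon^2\le\theta\delta/10$. Given an estimator with one of the two guarantees, run the following algorithm with the corresponding norm.

1. Compute $\boldsymbol p(\boldsymbol s^0)$.
2. Draw $N$ outcomes per sequence from it, after setting negative entries to zero and renormalizing. This adjustment changes nothing for a satisfiable formula.
3. Run the estimator, and accept if $\boldsymbol p(\hat{\boldsymbol s})$ is within $3\theta\delta/4$ of $\boldsymbol p(\boldsymbol s^0)$.

Polynomially many digits suffice to evaluate this distance to within $\theta\delta/8$, and to sample the whole data set to within total variation $1/10$. A negative instance is never accepted. For a satisfiable formula, Markov's inequality gives error at most $\theta\delta/2$ with probability at least $4/5$ under exact sampling. So the algorithm accepts with probability at least $7/10$. It runs in polynomial time, and hence $\mathrm{NP}=\mathrm{RP}$. $\square$

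## Appendix D: Proof of Theorem 3

We reduce from Max-Cut. Given a graph with $m$ edges and an integer $1\le K\le m$, it is NP-hard to decide whether there is a cut of size at least $K$ [18]. Write $e_0,e_1$ for the endpoints of an edge $e$. Convolutions below are over binary vector spaces, and $\hat f(k)=\sum_xf(x)(-1)^{k\cdot x}$.

### 1. Max-Cut as a condition on an autocorrelation

Assign distinct elements $g\in\mathbb F_{2^q}$ to the vertices and edges, with $q$ minimal, and label each by $h=(g,g^3)$. Different pairs of distinct labels have different sums. Indeed, $g+g'\neq0$ and $g^3+g'^3$ determine $gg'$, and hence $\{g,g'\}$.

Put $n=2q+3$, so that $d$ is polynomial in the size of the graph. In $\mathbb F_2^{n-2}=\mathbb F_2\times\mathbb F_2^{2q}$, define

$$
B=\{(0,h_i):i\text{ a vertex}\}\cup\{(0,h_e),(1,h_e):e\text{ an edge}\}.
$$

For a real function $x$ supported on $B$, and $\tau\in\{0,1\}$,

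$$
(x*x)(\tau,h_{e_\tau}+h_e)=2x(0,h_{e_\tau})\,x(\tau,h_e),\qquad(x*x)(1,0)=2\sum_ex(0,h_e)\,x(1,h_e).
$$

Define intervals $J_z$ as follows. Take $J_z=\{2\}$ at the points $z=(\tau,h_{e_\tau}+h_e)$. Take $J_{(1,0)}=[-2m,2m-4K]$. Take $J_z=[-|B|,|B|]$ elsewhere. Put $\eta=1/(4m)$.

**Lemma 4.** *If there is a cut of size at least $K$, then some $x\in\{\pm1\}^B$ has $(x*x)(z)\in J_z$ for all $z$. Conversely, if some $x\in[-1,1]^B$ has $(x*x)(z)$ within $2\eta$ of $J_z$ for all $z\ne0$, then there is such a cut.*

**Proof** (Lemma 4): Given a cut with signs $y_i$, take $x(0,h_i)=y_i$ and $x(\tau,h_e)=y_{e_\tau}$.

Conversely, let $y_i\in\{\pm1\}$ be a sign of $x(0,h_i)$. We have $x(0,h_{e_\tau})x(\tau,h_e)\ge1-\eta$, so $|x(\tau,h_e)-y_{e_\tau}|\le\eta$. The condition at $(1,0)$ gives

$$
\sum_ey_{e_0}y_{e_1}\le m-2K+(2m+1)\eta<m-2K+1 .
$$

The size of the cut is therefore an integer greater than $K-1/2$. $\square$

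### 2. The reference set

Write bit strings as $(a,b,z)$ with $z\in\mathbb F_2^{n-2}$. The CNOT acts by $C(a,b,z)=(a,a+b,z)$, and $\mathcal C$ now denotes its channel. Let $\mathcal X_y$ be conjugation by the bit flip $X^y$. For a real function $\pi$ on bit strings, put $\mathcal N_\pi=\sum_y\pi(y)\mathcal X_y$. We describe $\pi$ by

$$
u_a(z)=\pi(a,0,z)+\pi(a,1,z),\qquad v_a(z)=\pi(a,0,z)-\pi(a,1,z).
$$

Then $\pi\ge0$ exactly when $|v_a|\le u_a$ for $a=0,1$.

Suppose that $\hat\mu$ has no zeros and $\hat\mu(0)=1$. The gauge transformation $\mathcal N_\mu$ fixes all Pauli gates. It sends $\mathcal N_\pi\mathcal C$ to $\mathcal N_{\pi'}\mathcal C$, where

$$
\hat\pi'(k)=\hat\pi(k)\,\frac{\hat\mu(k)}{\hat\mu(C^Tk)},\qquad C^T(k_1,k_2,k')=(k_1+k_2,k_2,k'). \tag{D1}
$$

This relation preserves $\hat\pi(k_1,0,k')=\hat u_0(k')+(-1)^{k_1}\hat u_1(k')$. It also preserves the product $\hat\pi(0,1,k')\hat\pi(1,1,k')=\hat v_0(k')^2-\hat v_1(k')^2$. Hence it preserves

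$$
u_0,\qquad u_1,\qquad v_0*v_0-v_1*v_1. \tag{D2}
$$

Conversely, suppose that $\pi$ and $\pi'$ share these three functions and have nowhere vanishing Fourier transforms. Then Eq. (D1) holds with $\hat\mu=\hat\pi'/\hat\pi$ at the points $(0,1,k')$ and $\hat\mu=1$ elsewhere.

Choose $\gamma=\varepsilon d^{-\kappa_1}$, $t=\gamma d^{-\kappa_2}$, and $\delta=t^2d^{-\kappa_3}$, with large absolute constants $\kappa_1,\kappa_2,\kappa_3$. Let $\beta(z)$ be the midpoint of $J_z$, and let $r(z)$ be half its length plus $\eta$. Define $\pi^0$ by

$$
u_0=\omega\big(1_{\{0\}}+\tfrac12t^2r\big),\quad u_1=\omega t\,1_B,\quad v_0^0=\omega\big(1_{\{0\}}-\tfrac12t^2\beta\big),\quad v_1^0=0,
$$

where $\omega=1+O(t)$ makes $\sum\pi^0=1$.

In the reference set $\boldsymbol s^0$, the CNOT is $\mathcal N_{\pi^0}\mathcal C$ and the one-qubit $X$ and $Z$ gates are ideal. The state, the measurement, and all other gates are their targets mixed with weight $\gamma$ with complete depolarization. These depolarized operations have eigenvalues at least $\gamma/d$.

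### 3. From cuts to physical sets

**Lemma 5.** *If there is a cut of size at least $K$, then a gauge transform of $\boldsymbol s^0$ lies in $\mathcal S_\varepsilon$.*

**Proof** (Lemma 5): Take $x$ from Lemma 4. Define $\pi$ by keeping $u_0,u_1$ and setting

$$
v_1=\omega tx,\qquad\hat v_0=\omega\sqrt{(1-t^2\hat\beta/2)^2+t^2\hat x^2}.
$$

The functions (D2) are those of $\pi^0$. Expanding the square root gives

$$
v_0=\omega\big(1_{\{0\}}+\tfrac12t^2(x*x-\beta)+O(t^4)\big).
$$

Since $|x*x-\beta|\le r-\eta$, we have $|v_0|\le u_0$. Also $|v_1|=u_1$. So $\pi$ is a probability distribution.

Both $\hat\pi$ and $\hat\pi^0$ are $1+O(t)$. They are therefore related by a gauge transformation $\mathcal N_\mu=\mathrm{id}+O(t)$. It fixes the Pauli gates and makes the CNOT physical. It moves the other operations by $O(t)$, which is below $\gamma/d$, so they stay physical. All operations are within $O(\gamma)\le\varepsilon$ of the target. $\square$

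### 4. From physical fits to cuts

**Lemma 6.** *If some $\tilde{\boldsymbol s}\in\mathcal S$ has $\|\boldsymbol p(\tilde{\boldsymbol s})-\boldsymbol p(\boldsymbol s^0)\|_\infty\le\delta$, then there is a cut of size at least $K$.*

**Proof** (Lemma 6): Take $A$ from Lemma 1. Primes denote operations of $A\cdot\boldsymbol s^0$, and tildes denote operations of $\tilde{\boldsymbol s}$. Let $\mathcal Z_j$ be conjugation by $Z$ on qubit $j$.

*Step 1: the Pauli gates remain nearly unitary.* Each transformed one-qubit Pauli gate is an involution, so its squared Frobenius norm is at least $d^2$. The Choi matrix $J$ of the nearby physical gate thus has $\operatorname{Tr}J=d$ and $\operatorname{Tr}J^2\ge d^2-O(\delta)$. Its largest eigenvalue is at least $\operatorname{Tr}J^2/\operatorname{Tr}J\ge d-O(\delta)$.

Up to $O(\delta)$, the gate therefore has a single Kraus operator $V$, with $V^\dagger V=I+O(\delta)$. By polar decomposition it is within $O(\delta)$ of a unitary channel. The same holds for products of at most $2n$ such gates.

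*Step 2: a nearly fixed pure state.* In $\boldsymbol s^0$ we have $\operatorname{Tr}[\Pi_y\mathcal X_y(\rho)]\ge1-2\gamma$. The corresponding probability in $\tilde{\boldsymbol s}$ is at least $1-3\gamma$. So every $\operatorname{Tr}\tilde\Pi_y\ge1-3\gamma$. These traces sum to $d$, whence $\operatorname{Tr}\tilde\Pi_0\le1+3d\gamma$. The largest eigenvalue of $\tilde\rho$ is consequently at least $(1-3\gamma)/(1+3d\gamma)\ge3/4$.

Let $\psi$ be the projector onto the corresponding eigenvector. Each $\mathcal Z_j'$ fixes $\rho'$, so the nearby unitary channel fixes $\tilde\rho$ up to $O(\delta)$. The top eigenvalue is separated from the others by at least $1/2$. Hence $\mathcal Z'_j(\psi)=\psi+O(\delta)$.

*Step 3: a nearly orthonormal basis.* The map $\Delta=\prod_j(\mathrm{id}+\mathcal Z_j)/2$ projects onto the diagonal matrices. Put $\sigma=A\Delta A^{-1}(\psi)$. By Step 2, $\sigma=\psi+O(\delta)$. Also $\sigma=A(\operatorname{diag}\mu)$ for a real function $\mu$ with $\sum\mu=1$.

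By Step 1, each $\sigma_y=\mathcal X'_y(\sigma)$ is within $O(\delta)$ of a pure state $|\psi_y\rangle\langle\psi_y|$. Moreover, $\sum_y\sigma_y=A(I)$.

The average of all Pauli conjugations sends every matrix of trace $d$ to $I$. The average of their transforms therefore sends $I$ to $A(I)$. By Step 1 it also sends $I$ to $I+O(\delta)$. Thus $\sum_y|\psi_y\rangle\langle\psi_y|=I+O(\delta)$. The square matrix with columns $\psi_y$ is then unitary up to $O(\delta)$, so the Gram matrix $[\operatorname{Tr}(\sigma_y\sigma_{y'})]$ is $I+O(\delta)$.

In particular, the $\sigma_y$ form a basis of the image of the diagonal matrices under $A$. Equivalently, $\hat\mu$ has no zeros.

*Step 4: a nearly nonnegative error distribution.* The transformed CNOT sends $\sigma$ to $A(\operatorname{diag}[\pi^0*(\mu\circ C)])$. Expand this matrix as $\sum_y\pi(y)\sigma_y$. Then

$$
\pi*\mu=\pi^0*(\mu\circ C).
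$$

This is Eq. (D1) with $\pi'=\pi^0$. So $\pi$ and $\pi^0$ have exactly the same functions (D2).

The expanded matrix is within $O(\delta)$ of a density matrix. Its inner products with the $\sigma_y$ are therefore bounded and at least $-O(\delta)$. By Step 3, $\pi\ge-O(\delta)$. In other words, $|v_a|\le u_a+O(\delta)$.

*Step 5: decoding.* We can now write

$$
v_1=\omega tx+O(\delta),\qquad v_0=\omega\big(\alpha1_{\{0\}}+\tfrac12t^2\zeta\big),
$$

with $x\in[-1,1]^B$, $\alpha\in\mathbb R$, $\zeta(0)=0$, and $|\zeta|\le r+O(\delta/t^2)$. Dividing the identity $v_0*v_0-v_1*v_1=v_0^0*v_0^0$ by $\omega^2$ gives

$$
\alpha^21_{\{0\}}+\alpha t^2\zeta-t^2\,x*x=1_{\{0\}}-t^2\beta+O(t^4+t\delta).
$$

At $z=0$ this shows $|\alpha|=1+O(t^2)$. At $z\ne0$ it then shows

$$
|(x*x)(z)-\beta(z)|\le r(z)+O(t^2+\delta/t^2)\le r(z)+\eta .
$$

So $(x*x)(z)$ is within $2\eta$ of $J_z$, and Lemma 4 gives the cut. $\square$

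**Proof** (Theorem 3): Put $\delta_1=\delta/\sqrt{2|\mathbf{Id}|}$, so that $\|\boldsymbol q\|\le\delta_1$ implies $\|\boldsymbol q\|_\infty\le\delta$. Since $|\mathbf{Id}|$ is polynomial in $d$, there is an absolute $\kappa$ with $\varepsilon^2d^{-\kappa}\le\delta_1/10$.

If the required cut exists, Lemma 5 shows that $\boldsymbol p(\boldsymbol s^0)$ is the table of a set in $\mathcal S_\varepsilon$. Otherwise, Lemma 6 shows that no physical set fits this table to within $\delta_1$. The algorithm of Appendix C.5, with $\delta_1$ in place of $\theta\delta$, would therefore place Max-Cut in RP. $\square$
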